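\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\Out}{\mathcal O}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spd}{\operatorname{sp}}
\newcommand{\name}{\textsf{QTRIM}}
\newcommand{\myParagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Outlier Rejection on Arbitrary Graphs:\\ Subpolynomial Approximation and a Threshold at Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

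\begin{abstract}
Rotation averaging, translation synchronization, and SLAM estimate many poses from pairwise measurements, some of which are outliers. Outlier rejection is known to be inapproximable for general linear models, and the efficient methods available for these problems either have no guarantee or need assumptions on the graph, the outliers, or the initial guess. We show that the pairwise structure alone is enough. Our main result is a randomized polynomial-time algorithm that approximates minimally trimmed squares and truncated least squares within a factor $\exp(O(\sqrt{\log m\log\log m}))=m^{o(1)}$, where $m$ is the number of measurements. It applies to rotations and to translations, on every graph, with adversarial noise and outliers, and it certifies a lower bound on the optimum within the same factor. We also show that least squares is the exact limit for rotations. If the inlier error is measured in the $p$-norm, the guarantee holds for $1\le p\le2$, while approximation within a polynomial factor is NP-hard for every $p>2$, including maximum consensus. For translations the guarantee holds for every $p$. For full pose graphs, the bound on the number of rejections carries over, and the error bound acquires a factor linear in the radius of the map.
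\end{abstract}

\section{Introduction}

\emph{Spatial perception} back-ends fit a geometric model to measurements supplied by a front-end that makes mistakes. One wrong loop closure can ruin a least squares map, so the back-end has to decide which measurements to discard.

Tzoumas, Antonante, and Carlone~\cite{TAC} asked whether this decision can be both efficient and provably good. They formalized it as \emph{minimally trimmed squares} (MTS): discard as few measurements as possible so that the rest have a small sum of squared errors. For linear models with $m$ measurements they ruled out an approximation factor of $2^{\Omega(\log^{1-\delta}m)}$, for every $\delta>0$, under a standard complexity assumption. The same conclusion was later obtained for \emph{truncated least squares} (TLS) and \emph{maximum consensus}~\cite{ATYC}.

Those lower bounds use arbitrary regression matrices. Among the perception problems considered in~\cite{TAC}, only SLAM has an unbounded number of unknowns, and there each measurement compares two poses. The lower bounds do not apply to this structure. Nor has it led to worst-case guarantees: known recovery theorems restrict the graph or the corruption, and convex relaxations certify a solution only when they happen to be nearly tight (Section~\ref{sec:related}). To our knowledge, no subpolynomial approximation factor was known for MTS or TLS on general graphs, even with scalar unknowns.

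\myParagraph{Contributions} We study outlier rejection on a graph with the inlier error measured in the $p$-norm. The case $p=2$ is MTS, and $p=\infty$ is maximum consensus.

The first contribution (Section~\ref{sec:hard}) marks out what is possible. For every $p>2$, rotation averaging is inapproximable, already in the plane.

The second and main contribution (Sections~\ref{sec:guar} and~\ref{sec:alg}) is an $m^{o(1)}$-approximation in all remaining cases: rotations with $p\le 2$, and translations with any $p$. It gives an $m^{o(1)}$-approximation for TLS, and a per-instance lower bound that is this accurate on \emph{every} instance. The algorithm, \emph{Quantile Trimming} (\name), rests on a new rounding theorem. It converts distributions that are consistent only on triples of poses into globally consistent error tolerances, and it approximately preserves the entire error distribution of each measurement.

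The third contribution (Section~\ref{sec:slam}) is a guarantee for the SLAM formulation of~\cite{TAC}, including its trusted odometry. All proofs are in the Appendix.

\section{Outlier Rejection: a Formulation on Graphs}\label{sec:form}

Let $\G$ be $\R^d$ with $d\le3$, $\SO(2)$, or $\SO(3)$. We write all these groups multiplicatively. Let $\dist$ be the Euclidean or Frobenius distance, and let $|g|$ be the distance from $g$ to the identity. The distance is \emph{bi-invariant}: $\dist(agb,ahb)=\dist(g,h)$.

The measurements $\M$ are the $m$ edges of a loopless multigraph on a set $V$ of $n\le2m$ vertices. An edge $e=(u,v)$ carries $y_e\in\G$, or $y_e^{-1}$ when traversed backwards. Its \emph{residual} at $x\in\G^V$ is
\[
r_e(x)\doteq\dist(x_uy_e,\,x_v).
\]

\begin{problem}[Outlier rejection in the $p$-norm]\label{pr:main}
Fix $p\in[1,\infty]$. Given the measurements, a trusted subset $\M_0\subseteq\M$, an integer $0\le k\le m$, and $\epsilon\ge0$, find $\Out\subseteq\M\setminus\M_0$ and $x\in\G^V$ such that
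\[
|\Out|\le k,\qquad \big\|(r_e(x))_{e\in\M\setminus\Out}\big\|_p\le\epsilon .
\]
We call such a pair a \emph{$(k,\epsilon)$-solution}.
\end{problem}

For $p=2$, the outlier-free bound of~\cite{TAC} is our $\epsilon^2$.

\begin{definition}[Approximation]\label{def:approx}
A \emph{$\lambda$-approximation} is an algorithm that either returns a $(\lambda k,\lambda\epsilon)$-solution or correctly reports that there is no $(k,\epsilon)$-solution.
\end{definition}

The number of outliers need not be known. If we try $k=0,1,\dots$, the first success occurs no later than the optimal $k$.

For a walk $\pi$, let $y(\pi)$ be the product of the measurements along it. For edge lengths $\ell$, let $\ell(\pi)$ be its length. If $\pi$ is closed, we call $|y(\pi)|$ its \emph{misclosure}. By bi-invariance, every $x$ satisfies
\begin{equation}\label{eq:cycle}
|y(\pi)|\le\textstyle\sum_{e\in\pi}r_e(x)\quad\text{for every closed walk }\pi .
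\end{equation}

\begin{example}[Spreading versus rejecting]
On a cycle of $n$ translation measurements, a misclosure $a$ can be spread evenly at squared error $a^2/n$, or removed by one rejection. Least squares always spreads it. Integrating along a spanning tree always puts it on one edge, and can lose a factor $n$ in squared error. In a general graph this choice must be made for exponentially many overlapping cycles at once.
\end{example}

\section{Rotation Averaging is Inapproximable\\ Beyond Least Squares}\label{sec:hard}

We begin with the cases in which the graph structure does not help.

\begin{theorem}[Inapproximability for $p>2$]\label{th:hard}
Fix $p\in(2,\infty]$ and $\G\in\{\SO(2),\SO(3)\}$, and let $\M_0=\emptyset$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, Problem~\ref{pr:main} has no quasi-polynomial-time $2^{\log^{1-\delta}m}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{\mathrm{poly}\log m})$.
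\item[(b)] For some $c_p>0$, an $m^{c_p}$-approximation is NP-hard.
\end{enumerate}
\end{theorem}

The reason is topological. If the orientations wind once around the boundary of a grid, they must form a vortex inside it, with residuals of order $1/j$ at distance $j$ from its center. The $p$-th powers of these residuals sum to about $\sum_j j^{1-p}$. For $p>2$ the series converges, so the error essentially counts vortices. We arrange for one vortex per violated equation of a binary linear system.

\section{Performance Guarantees}\label{sec:guar}

Our main theorem covers every case not excluded by Theorem~\ref{th:hard}.\footnote{We treat real arithmetic and Gaussian sampling as exact operations. The convex programs in the algorithm need only be solved up to a constant factor.}

\begin{theorem}[Approximability]\label{th:main}
Let $\G=\R^d$ and $p\in[1,\infty]$, or let $\G\in\{\SO(2),\SO(3)\}$ and $p\in[1,2]$. Then Problem~\ref{pr:main} has a randomized $\alpha$-approximation with
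\[
\alpha=\exp\!\big(O(\sqrt{\log m\,\log\log m})\big).
\]
Its answer is always correct, and its expected running time is polynomial.
\end{theorem}

Nothing is assumed about connectivity, about the noise, or about the number, size, and location of the outliers. No initial guess or global solver is needed. Since $\alpha=2^{\log^{1/2+o(1)}m}$, the factor is asymptotically smaller than those ruled out for linear models in~\cite{TAC}.

The theorem also yields an ordinary, single-criterion approximation for TLS.

\begin{corollary}[TLS with a certified bound]\label{cor:tls}
For any of the groups above and any $c>0$, let
\[
F(x)\doteq\textstyle\sum_{e\in\M}\min\{r_e(x)^2,\,c^2\}.
\]
In expected polynomial time one can compute an estimate $\hat x$ and a number $F_{\rm low}$ such that
\[
F_{\rm low}\le\min_xF(x)\le F(\hat x)\le4\alpha^2F_{\rm low}.
\]
\end{corollary}

The same holds, up to a constant, for the Geman--McClure, Tukey, and Welsch losses, since each is within a constant factor of the TLS loss.

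\begin{remark}[Quality of the bound]
For an estimate $x$ from any algorithm, $F(x)/F_{\rm low}$ bounds its approximation ratio and overstates it by at most $4\alpha^2$. By comparison, the a posteriori bound of~\cite{TAC} measures the optimality gap relative to the cost of the untrimmed problem, which gross outliers can make arbitrarily large.
\end{remark}

\section{A General-Purpose Algorithm: \name}\label{sec:alg}

\name\ first decides how much error to tolerate on each measurement, and only then computes poses. Inequality~\eqref{eq:cycle} suggests the condition that the tolerances should meet.

\begin{definition}[Admissible lengths]
Lengths $L_e>0$ are \emph{admissible} if $|y(\pi)|\le L(\pi)$ for every closed walk $\pi$.
\end{definition}

\begin{definition}[Local distribution]
Let $\Gamma\subset\G$ be finite. A \emph{local distribution} assigns to each set $S$ of at most three vertices a law for $(X_v)_{v\in S}\in\Gamma^S$, such that the laws agree on intersections. For an edge $e=(u,v)$, we write $\xi_e\doteq\dist(X_uy_e,X_v)$ for its random residual.
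\end{definition}

Local distributions form a polytope with $O(n^3|\Gamma|^3)$ variables and constraints, as in the Sherali--Adams hierarchy~\cite{SA}. They need not come from a joint law of all the poses. The following theorem is the core of the paper.

\begin{theorem}[Rounding]\label{th:round}
There is $\beta=\exp(O(\sqrt{\log m\log\log m}))$ with the following property. Given a local distribution and $\eta>0$ with $\operatorname{diam}(\Gamma)/\eta\le m^{O(1)}$, one can sample numbers $\tau_e\ge0$ in expected polynomial time such that:
\begin{enumerate}
\item[(a)] $\Pr(\tau_e>t)\le\beta\Pr(\xi_e>t)$ for all $e$ and all $t\ge0$;
\item[(b)] the lengths $\beta(\tau_e+\eta)$ are always admissible.
\end{enumerate}
\end{theorem}

The rounding does not depend on the loss. By (a), $\E\rho(\tau_e)\le\beta\,\E\rho(\xi_e)$ for every nonnegative nondecreasing $\rho$.

Two lemmas connect Theorem~\ref{th:round} to Problem~\ref{pr:main}. The first makes it possible to choose $\Gamma$ of polynomial size. The second turns lengths into poses, and is the only step that needs $p\le2$ for rotations.

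\begin{lemma}[Coarse alignment]\label{lem:coarse}
In expected polynomial time, one can either correctly report that there is no $(k,\epsilon)$-solution, or find $x^0\in\G^V$ and $\Out_1\subseteq\M\setminus\M_0$ with $|\Out_1|=O(k\log^4m)$ and $r_e(x^0)\le2n\epsilon$ for all $e\notin\Out_1$.
\end{lemma}

\begin{lemma}[Realization]\label{lem:real}
Let $\G$ and $p$ be as in Theorem~\ref{th:main}. Given admissible lengths $L$, one can find in expected polynomial time an $x$ with $\|r(x)\|_p\le O(\log^3m)\|L\|_p$.
\end{lemma}

\myParagraph{Description of \name} There are four operations. When edges are deleted, $m$ keeps its original value.

\paragraph{Initialization} Apply Lemma~\ref{lem:coarse}, and stop if it reports infeasibility. If $\epsilon=0$, return $(\Out_1,x^0)$. Otherwise delete $\Out_1$ and replace each $y_e$ by $x^0_uy_e(x^0_v)^{-1}$. Set $\eta=\epsilon/(2m)$, and let $\Gamma$ be an $\eta$-net of the ball $\{g:|g|\le2n^2\epsilon\}$.

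\paragraph{Relaxation} Put $k_e=0$ for trusted edges and $k_e=k$ for the others, and define
\[
\rho_e(t)\doteq\min\{(t/2\epsilon)^p,\;1/k_e\}.
\]
Here $1/0=\infty$, and $s^\infty$ is $0$ for $s\le1$ and $\infty$ for $s>1$. By linear programming, find a local distribution with $\sum_e\E\rho_e(\xi_e)\le2$; labels of infinite cost get probability zero. If there is none, report infeasibility.

\paragraph{Trimming} Sample $\tau$ from Theorem~\ref{th:round} until $\sum_e\rho_e(\tau_e)\le4\beta$. Delete
\[
\Out_2\doteq\{e:(\tau_e/2\epsilon)^p>1/k_e\}.
\]

\paragraph{Estimation} Apply Lemma~\ref{lem:real} to the remaining edges with $L_e=\beta(\tau_e+\eta)$, obtaining $x$. Return $\Out_1\cup\Out_2$ and the poses $x_vx_v^0$.

\begin{remark}[How the rounding works]
Two independent draws of the relative pose $X_u^{-1}X_v$ differ by a random amount, which measures the uncertainty between $u$ and $v$. We seek edge lengths under which every path is longer than a fixed quantile of the uncertainty between its ends. Making all edges very long achieves this for every quantile. The key step shows that if we relax the quantile from $1-\delta/N$ to $1-\delta$, the old lengths are needed only inside thin random bands, which contain about a $1/N$ fraction of the edges. The other edges can use a quantile of their own residual. Each repetition loses a polylogarithmic factor, whereas the loss polynomial in $N$ is paid only once. Balancing the two gives $\beta$.
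\end{remark}

\begin{remark}[Complexity and scope]
The linear program has polynomial size of high degree, so \name\ is not a practical solver. As in~\cite{TAC}, the objective is the number of rejections and the error of the rest. On an arbitrary graph the true outliers may not be identifiable.
\end{remark}

\section{Application to SLAM}\label{sec:slam}

In the pose graph formulation of~\cite{TAC}, the unknowns are $T_v=(R_v,t_v)\in\mathrm{SE}(d)$ and the measurements are $\bar T_e=(\bar R_e,\bar t_e)$. The odometry is trusted, and the squared residual $\|T_v-T_u\bar T_e\|_F^2$ equals
\[
\|R_v-R_u\bar R_e\|_F^2+\|t_v-t_u-R_u\bar t_e\|^2 .
\]
We define $(k,\epsilon)$-solutions as before, with $p=2$. This distance is not bi-invariant, because an orientation error acts through a lever arm. We therefore run \name\ twice, first on rotations and then on translations.

\begin{theorem}[Pose graphs]\label{th:slam}
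Let $d\in\{2,3\}$. Given $k$, $\epsilon$, and $\Lambda\ge0$, in expected polynomial time one can either return a
\[
\big(2\alpha k,\;3\alpha^2(1+\Lambda)\epsilon\big)\text{-solution},
\]
or correctly report that no $(k,\epsilon)$-solution has all its positions in a ball of radius $\Lambda$.
\end{theorem}

The number of rejections does not depend on $\Lambda$. The error depends on the radius of the map, and not on the distance traveled within it. If the two terms of the residual are weighted by noise levels $\sigma_R$ and $\sigma_t$, a change of length unit makes $\Lambda$ the physical radius times $\sigma_R/\sigma_t$.

\section{Related Work}\label{sec:related}

\subsection{Outlier-robust estimation in robotics and computer vision}

\myParagraph{General-purpose methods} Adaptive trimming~\cite{TAC} and graduated non-convexity~\cite{GNC,ATYC} perform well in experiments, but have no worst-case approximation guarantee. Problem~\ref{pr:main} is the generalized maximum consensus problem of~\cite{ATYC}, restricted to pairwise measurements.

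\myParagraph{Robust SLAM} SE-Sync~\cite{SESync} solves the outlier-free problem globally when the noise is small enough. Lajoie \emph{et al.}~\cite{Lajoie} relax a truncated cost and obtain a per-instance bound, whose quality depends on the relaxation. Estimating rotations before translations, as we do in Section~\ref{sec:slam}, is standard practice~\cite{Init}.

\subsection{Recovery guarantees for synchronization}

Wang and Singer~\cite{WS} prove exact recovery under random corruption. Huang \emph{et al.}~\cite{Huang} give recovery conditions for translations under iterated truncation. Adversarial outliers are treated by Lerman and Shi~\cite{LS}, assuming enough uncorrupted short cycles, and by Maunu and Lerman~\cite{ML}, assuming a well-connected graph and a suitable initialization. These results recover the true poses, which is a stronger conclusion than ours, but only on restricted instances. Without trimming, the Cheeger inequality of~\cite{BSS} gives a worst-case bound in terms of the spectral gap.

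\subsection{Approximation algorithms, and the tools we use}

With $\epsilon=0$, Problem~\ref{pr:main} is a cut problem. Logarithmic approximations for such problems follow from region growing and related methods~\cite{GVY,GT}, and a constant factor is Unique-Games-hard even over $\R$~\cite{OWZ}. These methods do not spread errors, and so do not control a sum of squares. For truncated quadratic labeling, the known factors of linear programming and move-making algorithms grow polynomially with the truncation level~\cite{CKNZ,KVT}.

Our proofs use Bourgain's embedding~\cite{Bourgain,LLR}, the subadditivity of conditional value-at-risk~\cite{RU}, and Clarkson's reweighting~\cite{Clarkson}. The balance of parameters behind $\alpha$ is familiar from~\cite{AKPW}. Lemma~\ref{lem:real} uses Gaussian rounding, as in~\cite{BKS}, and the idea of averaging a projection whose singular set has codimension two~\cite{HL}. Theorem~\ref{th:hard} combines the classical energy of a vortex~\cite{BBH} with an encoding of parity equations by attached discs, similar to that of Chen and Freedman~\cite{CF}. The main new ingredient is the thinning step, Lemma~\ref{lem:thin}.

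\section{Conclusion}

Outlier rejection on a graph is much easier to approximate than outlier rejection for general linear models. For rotations and translations, MTS and TLS admit subpolynomial approximations with certified lower bounds on every instance. For rotations, this separates MTS from maximum consensus. We have not determined whether the factor can be made polylogarithmic, whether a relaxation of practical size achieves it, or how it must depend on anisotropy in the measurement noise.

\appendices

\section{Proof of Theorem~\ref{th:hard}}

We reduce from the nearest codeword problem with gap $g$. The input is an integer $k\ge1$ and $\mu$ equations
\[
\textstyle\sum_{j\in J_i}u_j=b_i\pmod 2
\]
in at most $\mu$ unknowns. In the YES case, some assignment violates at most $k$ equations. In the NO case, every assignment violates more than $gk$. We may assume $g\le\mu$.

\begin{lemma}[Known hardness]\label{lem:ncp}
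For every $\delta\in(0,1)$, SAT reduces in quasi-polynomial time to this problem with $g=2^{\log^{1-\delta}\mu}$~\cite{ABSS}. For some constant $c>0$, the problem is NP-hard with $g=\mu^{c}$~\cite{OAI}.
\end{lemma}

The second statement is used only for part (b) of the theorem.

\myParagraph{Construction} Let $\kappa=100\lceil\mu^{(p+3)/(p-2)}\rceil$, or $\kappa=100\mu^2$ if $p=\infty$. Take a cycle $\gamma_j$ for each unknown and a cycle $\gamma_i'$ for each equation. Each has $\kappa$ edges, and they share one base vertex.

For equation $i$, let $w_0,\dots,w_P=w_0$ be the closed walk that traverses $\gamma_j$ once for each $j\in J_i$, and then $\gamma_i'$ twice. Add a new square grid with $P/4$ cells per side and boundary vertices $v_0,\dots,v_{P-1}$. Join $w_t$ to $v_t$ by an edge, called a \emph{rung}. It measures a planar rotation with rational entries, whose angle $\phi_t$ satisfies $|\phi_t-2\pi b_it/P|\le1/\kappa$. All other edges measure the identity. The grid and the rungs form \emph{gadget $i$}.

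In total $m=O(\mu^3\kappa^2)$. We view $\SO(2)$ as a subgroup of $\SO(3)$. It then suffices to treat the YES case in $\SO(2)$ and the NO case in $\SO(3)$.

\myParagraph{The YES case} Take $u_j\in\{0,1\}$ violating at most $k$ equations, and put $a_i=b_i+\sum_{j\in J_i}u_j$. Let the orientation turn at constant speed, $u_j$ times around $\gamma_j$ and $-\lfloor a_i/2\rfloor$ times around $\gamma_i'$. Orient each $v_t$ so that its rung has zero residual. Along the boundary of grid $i$, the angle then changes by $O(\mu/\kappa)$ per edge. Its winding number is $W_i=a_i\bmod2$, which is $1$ exactly when equation $i$ is violated.

Let $\arg$ be the polar angle about the center of a middle cell. On the boundary, the orientation is $W_i\arg+\psi$ for a real-valued $\psi$ with increments $O(\mu/\kappa)$. Distance along the boundary is at most twice the grid distance, so $\psi$ has a Lipschitz extension to the grid with increments $O(\mu/\kappa)$. Use $W_i\arg+\psi$ on the whole grid. An edge at distance $j$ from the center has residual
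\[
O(\mu/\kappa)+W_i\cdot O(1/(1+j)),
\]
and there are $O(1+j)$ edges at distance between $j$ and $j+1$. Edges of the cycles have residual $O(\mu/\kappa)$.

For finite $p>2$, we have $m(\mu/\kappa)^p=O(1)$ and $\sum_j(1+j)^{1-p}<\infty$. This gives a $(k',\epsilon)$-solution with $k'=k$ and $\epsilon=Ck^{1/p}$, where $C$ depends only on $p$. For $p=\infty$, reject the edges within distance $g^{1/3}$ of the centers with $W_i=1$. This gives a solution with $k'=\lceil Ckg^{2/3}\rceil$ and $\epsilon=Cg^{-1/3}$.

\myParagraph{The NO case} Let $x\in\SO(3)^V$, and let $\vartheta_e\in[0,\pi]$ be the angle between $x_uy_e$ and $x_v$. Lift each $x_v$ to a unit quaternion $\tilde x_v$. Lift identity measurements to $1$, and rung $t$ to the quaternion with half-angle $\phi_t/2$. For each edge choose $s_e\in\{\pm1\}$ so that $\tilde x_u\tilde y_e$ and $s_e\tilde x_v$ are at spherical distance $\vartheta_e/2$. Define an assignment by
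\[
(-1)^{u_j}=\textstyle\prod_{e\in\gamma_j}s_e .
\]
We claim that it satisfies equation $i$ whenever all edges of gadget $i$ have $\vartheta_e<1/2$.

The \emph{faces} of the gadget are the grid cells and the quadrilaterals $w_tw_{t+1}v_{t+1}v_t$, with indices modulo $P$. Give the last quadrilateral the sign $(-1)^{b_i}$ and every other face the sign $1$. The product of the lifted measurements around a face is within spherical distance $0.1$ of the sign of the face. By bi-invariance, it is also within
\[
\textstyle\sum_e\vartheta_e/2\le\pi/2+3/4
\]
of $\prod_es_e$, because at most one of the four edges lies outside the gadget. Since $1$ and $-1$ are at distance $\pi$, the product $\prod_es_e$ equals the sign of the face.

Multiply these identities over all faces. Each gadget edge and each edge of $\gamma_i'$ occurs twice. What remains is $\prod_{j\in J_i}(-1)^{u_j}=(-1)^{b_i}$, proving the claim.

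The gadgets are edge-disjoint, so more than $gk$ edges have $\vartheta_e\ge1/2$. These edges have $r_e=2\sqrt2\sin(\vartheta_e/2)\ge1/2$. Hence a $(\lambda k',\lambda\epsilon)$-solution requires
\[
\lambda k'>gk/2\quad\text{or}\quad\lambda\epsilon\ge\tfrac12(gk/2)^{1/p}.
\]
This forces $\lambda=\Omega(g^{1/p})$ for finite $p$, and $\lambda=\Omega(g^{1/3})$ for $p=\infty$. Since $m=\mu^{O(1)}$, the theorem follows from Lemma~\ref{lem:ncp}, applied with $\delta/2$ for part (a).\done

\section{Proof of Theorem~\ref{th:round}}

We use the following form of Bourgain's theorem.

\begin{lemma}[\cite{Bourgain,LLR}]\label{lem:bour}
There is $B=O(\log^2m)$ such that, for any pseudometric $w$ on $V$, one can compute in expected polynomial time at most $B$ functions $f:V\to\R$ with
\[
w(u,v)/B\le\max_f|f(u)-f(v)|\le w(u,v)\quad\text{for all }u,v.
\]
\end{lemma}

Rescale the distance so that $\eta=1$, and set
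\begin{gather*}
\Delta=\max\{1,2\operatorname{diam}\Gamma\},\qquad H=1+\lceil\log_2n\rceil,\\
K=16B^2(1+\lfloor\log_2\Delta\rfloor).
\end{gather*}
Both $H$ and $K$ are polylogarithmic in $m$. For a random variable $Y\ge0$ and $s\in(0,1)$, define the upper quantile
\[
q_s(Y)\doteq\min\{t\ge0:\Pr(Y>t)\le s\}.
\]
It is nonincreasing in $s$, and $q_s(Y)>t$ holds exactly when $\Pr(Y>t)>s$.

\subsection{Uncertainty as a random metric}

Let $Z_{uv}=X_u^{-1}X_v$, let $Z'_{uv}$ be an independent copy, and put
\[
D_{uv}\doteq\dist(Z_{uv},Z'_{uv})\in[0,\Delta].
\]
We abbreviate $q_s(D_{uv})$ to $q_s(u,v)$, or to $q_s(e)$ if $e=(u,v)$. The law of $D_{uv}$ is symmetric in $u,v$, and $D_{uu}=0$. Drawing twice from the law of a triple couples the three variables so that $D_{uw}\le D_{uv}+D_{vw}$. This follows from $Z_{uw}=Z_{uv}Z_{vw}$ and bi-invariance.

On an edge, $D_{uv}$ is at most the sum of two copies of $\xi_e$. Therefore
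\begin{equation}\label{eq:edgeq}
q_{2s}(e)\le2q_s(\xi_e).
\end{equation}

Call nonnegative edge lengths $\ell$ \emph{$\delta$-dominating} if $\ell(\pi)\ge q_\delta(u,v)$ for all $u,v$ and every path $\pi$ from $u$ to $v$. The same inequality then holds for walks.

\begin{lemma}[Thinning]\label{lem:thin}
Let $N>K$, $\delta\in(0,1)$, and $\delta'=\delta/N$. One can sample in expected polynomial time a set $U\subseteq\M$ with $\Pr(e\in U)\le K/N$ for every $e$, such that the following always holds. If $\ell$ is $\delta'$-dominating, then
\[
\ell'_e\doteq1+2Nq_{\delta'}(e)+H\ell_e\,\mathbf 1[e\in U]
\]
is $\delta$-dominating.
\end{lemma}

\emph{Proof.} For $t\ge0$ define
\begin{align*}
c_t(u,v)&\doteq\frac1\delta\int_0^\delta\min\{q_s(u,v),t\}\,ds\\
&=\min_{a\ge0}\Big\{a+\tfrac1\delta\,\E\big(\min\{D_{uv},t\}-a\big)_+\Big\}.
\end{align*}
The equality is the variational formula for conditional value-at-risk~\cite{RU}. The second expression and the coupling on triples show that each $c_t$ is a pseudometric.

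Suppose $t'\ge q_{\delta'}(u,v)$. Raising the truncation level above $t'$ changes the integrand only for $s<\delta'$. Hence, for all $t\ge0$,
\begin{equation}\label{eq:raise}
c_t(u,v)\le c_{t'}(u,v)+(t-t')_+/N.
\end{equation}
Taking $t'=q_{\delta'}(u,v)$ and using $c_{t'}\le t'$ gives
\begin{equation}\label{eq:single}
c_t(u,v)\le q_{\delta'}(u,v)+t/N.
\end{equation}

\emph{Step 1: a bound along paths.} We claim that every path $\sigma$ from $a$ to $a'$ and every $\theta\ge0$ satisfy
\begin{equation}\label{eq:chain}
Nc_\theta(a,a')\le\theta+N\sum_{e\in\sigma}q_{\delta'}(e)+H\ell(\sigma).
\end{equation}
Let $\Phi(\sigma)=c_{\ell(\sigma)}(a,a')$. For one edge, \eqref{eq:single} gives $\Phi(e)\le q_{\delta'}(e)+\ell_e/N$.

If $\sigma=\sigma_1\sigma_2$, apply the triangle inequality for $c_{\ell(\sigma)}$. Then apply~\eqref{eq:raise} to the ends of each $\sigma_i$ with $t'=\ell(\sigma_i)$, which is allowed because $\ell$ is $\delta'$-dominating. The result is
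\[
\Phi(\sigma)\le\Phi(\sigma_1)+\Phi(\sigma_2)+\ell(\sigma)/N.
\]
Halving the number of edges repeatedly takes at most $H-1$ rounds, so
\[
\Phi(\sigma)\le\textstyle\sum_{e\in\sigma}q_{\delta'}(e)+H\ell(\sigma)/N.
\]
Finally, $c_\theta(a,a')\le\Phi(\sigma)+\theta/N$ by~\eqref{eq:raise}. This proves~\eqref{eq:chain}.

\emph{Step 2: the set $U$.} For each $\theta\in\{1,2,4,\dots\}$ with $\theta\le\Delta$, apply Lemma~\ref{lem:bour} to $c_\theta/\theta$. For each resulting function $f$, place closed intervals of length $8/N$ on the real line, with period $1/(2B)$ and a uniformly random shift. Mark $v$ if $f(v)$ lies in one of these intervals.

Each function marks a given vertex with probability $16B/N$. So a vertex is marked by some function with probability at most $K/N$. Let $U$ consist of the edges with both ends marked.

\emph{Step 3: domination.} Let $\pi$ be a path from $u$ to $v\ne u$. If $q_\delta(u,v)<1$, there is nothing to prove. Otherwise choose the scale $\theta$ with $\theta\le q_\delta(u,v)<2\theta$. We show that $\ell'(\pi)\ge2\theta$.

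This is immediate if an edge of $\pi$ has $Nq_{\delta'}(e)\ge\theta$, so assume that none does. By~\eqref{eq:single}, each edge of $\pi$ then has length at most $2/N$ in the pseudometric $c_\theta/\theta$. On the other hand, $c_\theta(u,v)/\theta=1$. Thus one of the functions at scale $\theta$ changes by at most $2/N$ per edge of $\pi$ and, after exchanging $u$ and $v$ if necessary, satisfies $f(v)-f(u)\ge1/B$.

Since $8/N<1/(2B)$, one of its intervals $[b,b+8/N]$ lies strictly between $f(u)$ and $f(v)$. Take the first vertex of $\pi$ above this interval, and the last vertex before it that is below the interval. The vertices strictly between these two form a subpath $\sigma$, all of whose edges are in $U$. Its ends $a,a'$ satisfy $f(a)\le b+2/N$ and $f(a')\ge b+6/N$. Hence $Nc_\theta(a,a')\ge4\theta$, and~\eqref{eq:chain} gives
\[
3\theta\le N\sum_{e\in\sigma}q_{\delta'}(e)+H\ell(\sigma)\le\ell'(\pi).
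\]
This proves the lemma.\done

\subsection{Iteration, and proof of (a)}

Choose
\[
h=\big\lceil\sqrt{\log m/\log\log m}\,\big\rceil,\qquad N=\big\lceil K(2m)^{1/h}\big\rceil,
\]
and let $\delta_i=N^{-i}/4$ and $s_i=\delta_{i+1}/2$. (For small $m$, take $h=1$.) Set
\[
\beta=16N\max\{K^h,H^{h+1}\}=\exp\big(O(\sqrt{\log m\log\log m})\big).
\]

For $0\le i<h$, sample $U_i$ independently from Lemma~\ref{lem:thin} with $\delta=\delta_i$. The probability that some edge lies in all of these sets is at most $m(K/N)^h\le1/2$. Resample all of them until no edge does. Define
\[
I_e\doteq\min\{i:e\notin U_i\},\qquad\tau_e\doteq q_{s_{I_e}}(\xi_e).
\]
The resampling at most doubles probabilities, so $\Pr(I_e\ge i)\le2(K/N)^i$.

Fix $t\ge0$, and let $i<h$ be the least index with $s_i<\Pr(\xi_e>t)$. If there is none, then $\tau_e\le t$ always. Otherwise
\[
\Pr(\tau_e>t)=\Pr(I_e\ge i)\le16NK^hs_i\le\beta\Pr(\xi_e>t).
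\]
This proves (a).

The constant lengths $\Delta$ are $\delta_h$-dominating. Applying Lemma~\ref{lem:thin} with $U_{h-1},\dots,U_0$ in turn produces $\frac14$-dominating lengths
\begin{equation}\label{eq:final}
\ell_e=\sum_{i=0}^{I_e}H^i\big(1+2Nq_{\delta_{i+1}}(e)\big)\le H^h(1+4N\tau_e),
\end{equation}
where the inequality uses~\eqref{eq:edgeq} and $H\ge2$.

\subsection{From domination to admissibility: proof of (b)}

Write $q=q_{1/4}$. By averaging over $Z'_{uv}$, each ordered pair has an element $g_{uv}\in\G$ with
\[
\Pr\big(\dist(Z_{uv},g_{uv})>q(u,v)\big)\le1/4,
\]
and $g_{uu}$ is the identity. Three events of probability at most $1/4$ cannot cover a probability space. Using the laws of a triple and of an edge $e=(u,v)$, we obtain
\begin{align*}
\dist(g_{uv}g_{vw},g_{uw})&\le q(u,v)+q(v,w)+q(u,w),\\
\dist(y_e,g_{uv})&\le q(\xi_e)+q(u,v).
\end{align*}
If a walk $\pi$ from $u$ to $w$ passes through $v$, the first right-hand side is at most $2\ell(\pi)$. The second is at most $q(\xi_e)+\ell_e$. By halving as before, a walk with $j\ge1$ edges satisfies
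\[
\dist(y(\pi),g_{uw})\le\sum_{e\in\pi}q(\xi_e)+(1+2\lceil\log_2j\rceil)\,\ell(\pi).
\]
Put $L_e=q(\xi_e)+2H\ell_e$. We have shown that $|y(\pi)|\le L(\pi)$ for closed walks with at most $n$ edges.

A longer closed walk can be written $\pi_1\sigma\pi_2$, where $\sigma$ and $\pi_1\pi_2$ are shorter closed walks. Bi-invariance gives $|y(\pi)|\le|y(\sigma)|+|y(\pi_1\pi_2)|$, so $L$ is admissible by induction. Finally, $q(\xi_e)\le\tau_e$, and~\eqref{eq:final} gives $L_e\le\beta(\tau_e+1)$.\done

\section{Proofs of Lemmas~\ref{lem:coarse} and~\ref{lem:real}}

\subsection{Coarse alignment}

If $k=0$ or $\M_0=\M$, integrate the measurements along a spanning forest. By~\eqref{eq:cycle}, either all residuals are at most $n\epsilon$ or there is no $(k,\epsilon)$-solution.

Otherwise, give weight $w_e=0$ to trusted edges and $w_e=1$ to the rest, and repeat the following round. Let $W=\sum_ew_e$ and $\varrho=W/(6k)$, and let $\spd_w$ be the shortest-path distance.

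Apply Lemma~\ref{lem:bour} to $\min\{\spd_w,2\varrho\}$, and partition $V$ by a randomly shifted grid of side $\varrho/B$ in the resulting coordinates. Each part has diameter at most $\varrho$ in $\spd_w$. An edge is separated with probability at most $B^2w_e/\varrho$. Resample until at most $12B^2k$ edges are separated, which takes at most two trials in expectation. Let $\Out_1$ consist of these edges and the at most $6k$ edges with $w_e>\varrho$. It contains no trusted edge.

Choose a root in each part. Let $\sigma_v$ be a shortest path in the whole graph from the root of the part of $v$ to $v$, and set $x_v^0=y(\sigma_v)$. If all residuals outside $\Out_1$ are at most $2n\epsilon$, return $(\Out_1,x^0)$.

If not, take a violating edge $e=(u,v)$. The closed walk $\sigma_ue\sigma_v^{-1}$ has fewer than $2n$ edges, weight at most $3\varrho$, and misclosure greater than $2n\epsilon$. By~\eqref{eq:cycle}, every $(k,\epsilon)$-solution rejects one of its edges. Double the weight of each distinct edge of the walk, and start a new round.

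Each doubling multiplies $W$ by at most $1+1/(2k)$. If a solution exists, then after $t$ doublings one of its rejected edges has weight at least $2^{t/k}$. Thus $2^{t/k}\le m\exp(t/2k)$, which implies $t\le6k\ln m$. If this number is exceeded, we report infeasibility.\done

\subsection{Realization}

\myParagraph{Translations} In each coordinate, the constraints $|x_v-x_u-y_e|\le L_e$ form a system of difference constraints. Admissibility says that it has no negative cycle, so a shortest-path computation solves it. Then $r_e(x)\le\sqrt d\,L_e$ for every edge.

\myParagraph{Rotations} We construct matrices that nearly agree with the measurements, and then project them to $\SO(d)$. All constants below are absolute, and matrix norms are Frobenius norms.

\emph{Step 1: local frames.} Fix $z\in V$. For $g\in\SO(d)$ let
\[
f_v(g)=\sup_{\pi:z\to v}\big(1-L(\pi)-\dist(y(\pi),g)\big)_+,
\]
where the supremum is over walks and is zero if there are none. Extending walks by one edge shows that $|f_u(g)-f_v(gy_e)|\le L_e$ for $e=(u,v)$. Admissibility and the empty walk give $f_z(g)=(1-|g|)_+$.

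With respect to Haar probability measure, the matrix $\int f_z(g)g\,dg$ is symmetric and commutes with $\SO(d)$. It therefore equals $\kappa_0I$ for a constant $\kappa_0$. We have $\kappa_0>0$, because $\operatorname{tr}g>0$ when $|g|<1$. The matrices $E_v^z=\kappa_0^{-1}\int f_v(g)g\,dg$ satisfy
\begin{equation}\label{eq:frames}
E_z^z=I,\quad\|E_v^z\|\le C_1,\quad\|E_u^zy_e-E_v^z\|\le C_1L_e
\end{equation}
with $C_1=\sqrt d/\kappa_0\ge1$.

The integrals serve only to prove existence. The system~\eqref{eq:frames} is convex. After doubling $C_1$, its feasible set in the free variables contains a ball of radius $\Omega(\min\{1,\min_eL_e\})$. The ellipsoid method therefore finds a solution in polynomial time, for each $z$.

\emph{Step 2: combining the frames.} Let $\omega=C_1\ln(2m)\ge1$, and put
\[
a_z(v)=\exp(-\omega\spd_L(z,v)),\qquad S_v^2=\textstyle\sum_za_z(v)^2.
\]
Stack the blocks $a_z(v)E_v^z$, for $z\in V$, into a $dn\times d$ matrix $Y_v$.

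If $\spd_L(z,v)\le1/(2C_1)$, then~\eqref{eq:frames} places $E_v^z$ within $1/2$ of a rotation, so its singular values are at least $1/2$. The other vertices $z$ contribute at most $n/(2m)\le1$ to $S_v^2$, while $z=v$ contributes $1$. Hence
\begin{equation}\label{eq:nondeg}
Y_v^\top Y_v\succeq(S_v^2/8)\,I.
\end{equation}
If $e=(u,v)$ has $\omega L_e\le1$, then $|a_z(u)-a_z(v)|\le2\omega L_ea_z(v)$. Together with~\eqref{eq:frames}, this gives
\begin{equation}\label{eq:smooth}
\|Y_uy_e-Y_v\|\le3C_1\omega L_eS_v.
\end{equation}

\emph{Step 3: projection.} Let $A$ be a full-rank $(d-1)\times d$ matrix with smallest singular value $\sigma(A)$. Orthonormalize its rows by Gram--Schmidt, and complete them to $Q(A)\in\SO(d)$. Then $Q(Ag)=Q(A)g$ for $g\in\SO(d)$, and
\begin{equation}\label{eq:gs}
\|Q(A')-Q(A)\|\le C\|A'-A\|/\sigma(A).
\end{equation}
To see this, write $A=TQ_0$, where $T$ is lower triangular and $Q_0$ has orthonormal rows. Along a differentiable curve,
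\[
T^{-1}\dot A=T^{-1}\dot TQ_0+\dot Q_0.
\]
Since $T^{-1}\dot T$ is lower triangular and $\dot Q_0Q_0^\top$ is skew-symmetric, $\|\dot Q_0\|\le\sqrt2\|T^{-1}\dot A\|$. The last row is a Lipschitz function of $Q_0$. If $\|A'-A\|\le\sigma(A)/2$, integrating along the segment gives~\eqref{eq:gs}. Otherwise it holds because $\SO(d)$ is bounded.

Draw a standard Gaussian $(d-1)\times dn$ matrix $G$, and set $x_v=Q(GY_v)$. By~\eqref{eq:nondeg} and the polar decomposition of $Y_v$,
\[
\sigma(GY_v)\ge S_v/(\sqrt8\,\zeta_v),
\]
where $1/\zeta_v$ is the smallest singular value of a standard Gaussian $(d-1)\times d$ matrix. The squared distance from a row of that matrix to the span of the other rows is $\chi^2_2$-distributed. Also, $\zeta_v^2$ is at most the sum of the reciprocals of these squared distances. Thus $\Pr(\zeta_v>t)\le C/t^2$.

With probability at least $3/4$, we have both $\zeta_v\le Cm$ for all $v$ and
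\[
\|G(Y_uy_e-Y_v)\|\le C\sqrt{\log m}\,\|Y_uy_e-Y_v\|
\]
for all $e$. On this event, \eqref{eq:smooth} and~\eqref{eq:gs} give
\[
r_e(x)\le C'\omega\sqrt{\log m}\;L_e\big(1+\min\{\zeta_v,Cm\}\big).
\]
This also holds when $\omega L_e>1$, since residuals are bounded.

For $p\le2$, the tail bound gives $\E\min\{\zeta_v,Cm\}^p=O(\log m)$. By Markov's inequality, $\|r(x)\|_p\le O(\log^3m)\|L\|_p$ with probability at least $1/2$. We redraw $G$ until this holds.\done

\section{Proofs of the Guarantees}

\subsection{Proof of Theorem~\ref{th:main}}

The substitution in the initialization preserves residuals: $x$ has the same residuals for the new measurements as $(x_vx_v^0)_v$ has for the old ones. Afterwards, $|y_e|\le2n\epsilon$ on all remaining edges. The radius of the ball is $4n^2m$ times $\eta$. A grid, taken in exponential coordinates for rotations, therefore gives a net with $|\Gamma|=m^{O(1)}$, and Theorem~\ref{th:round} applies.

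\emph{Reports of infeasibility are correct.} Suppose that a $(k,\epsilon)$-solution $(\Out^\star,x^\star)$ exists. In each component of $\M\setminus(\Out_1\cup\Out^\star)$, multiply $x^\star$ on the left so that one vertex is at the identity. The residuals of these edges do not change. Adjacent poses in a component are within $(2n+1)\epsilon$ of each other, so $|x_v^\star|\le2n^2\epsilon$ for all $v$.

Rounding each pose to $\Gamma$ changes each residual by at most $\epsilon/m$. The inlier norm is then at most $2\epsilon$. The inliers contribute at most $1$ to $\sum_e\rho_e$, and so do the rejected edges. The point mass at the rounded poses is thus feasible for the relaxation.

\emph{Returned solutions are good.} By Theorem~\ref{th:round}(a), $\E\sum_e\rho_e(\tau_e)\le2\beta$. Each trial of the trimming step therefore succeeds with probability at least $1/2$.

The set $\Out_2$ contains no edge with $k_e=0$, and each of its edges contributes $1/k$ to the sum. So $|\Out_2|\le4\beta k$. On the other edges, $\rho_e(\tau_e)=(\tau_e/2\epsilon)^p$, which gives $\|\tau\|_p\le8\beta\epsilon$ and
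\[
\|L\|_p\le\beta(8\beta\epsilon+m\eta)\le9\beta^2\epsilon.
\]
Deleting edges preserves admissibility, so Lemma~\ref{lem:real} applies. Together with Lemma~\ref{lem:coarse}, this proves the theorem with $\alpha=O(\beta^2\log^4m)$.\done

\subsection{Proof of Corollary~\ref{cor:tls}}

Let $x^\star$ minimize $F$, with value $F^\star$. Let $\tilde x$ be obtained by integrating along a spanning forest. For an edge $e$ outside the forest, with fundamental cycle $\pi$, inequality~\eqref{eq:cycle} gives
\[
\min\{r_e(\tilde x),c\}\le\sum_{e'\in\pi}\min\{r_{e'}(x^\star),c\}\le\sqrt{nF^\star}.
\]
Hence $F(\tilde x)/(mn)\le F^\star\le F(\tilde x)$. If $F(\tilde x)=0$, we are done.

Otherwise, for $j=0,1,\dots$, put $\nu=2^jF(\tilde x)/(mn)$ and run \name\ with
\[
p=2,\qquad k=\min\{m,\lfloor\nu/c^2\rfloor\},\qquad\epsilon=\sqrt\nu.
\]
A $(k,\epsilon)$-solution exists whenever $\nu\ge F^\star$, so a run succeeds within $O(\log m)$ trials. At the first success, $F_{\rm low}\doteq\nu/2\le F^\star$. The output satisfies
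\[
F(\hat x)\le\alpha kc^2+\alpha^2\nu\le4\alpha^2F_{\rm low},
\]
as claimed.\done

\subsection{Proof of Theorem~\ref{th:slam}}

Run \name\ on the rotations with parameters $(k,\epsilon)$, obtaining $\Out_R$ and $\hat R$. Then run it on $\M\setminus\Out_R$ with translation measurements $\hat R_u\bar t_e$ and parameters $(k,\epsilon')$, where
\[
\epsilon'=(1+(\alpha+1)\Lambda)\epsilon.
\]
If both runs succeed, at most $2\alpha k$ edges are rejected. The residual norm is at most $\alpha\epsilon+\alpha\epsilon'\le3\alpha^2(1+\Lambda)\epsilon$. If either run fails, we report infeasibility.

It remains to show that both succeed when a $(k,\epsilon)$-solution $(\Out^\star,R^\star,t^\star)$ has its positions in a ball of radius $\Lambda$. This is clear for the first run. For the second, translate the solution so that $\|t_v^\star\|\le\Lambda$, and define
\[
A_v=\hat R_v(R_v^\star)^\top,\qquad t'_v=A_vt_v^\star.
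\]
For $e=(u,v)$,
\[
t'_v-t'_u-\hat R_u\bar t_e=(A_v-A_u)t_v^\star+A_u(t_v^\star-t_u^\star-R_u^\star\bar t_e).
\]
Since $A_u=(\hat R_u\bar R_e)(R_u^\star\bar R_e)^\top$, we have $\|A_v-A_u\|_F\le r_e(\hat R)+r_e(R^\star)$. Over $\M\setminus(\Out_R\cup\Out^\star)$, the residuals of $t'$ therefore have norm at most $\Lambda(\alpha+1)\epsilon+\epsilon=\epsilon'$. So the second instance has a $(k,\epsilon')$-solution.\done

\end{document}
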